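# Iterated-Logarithm Thresholds for the Circular Markov Chain Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a structured non-stationary bandit problem may change the state of its environment without noticing. In the circular Markov chain problem, one of $K$ arms is best, and pulling it passes this role to the next arm in a hidden cyclic order. We ask how many suboptimal pulls are needed to learn this order from Gaussian rewards with signal-to-noise ratio $\Delta$. The minimax number has two sharp thresholds. It is asymptotically $K^2/4$ for large $\Delta$, jumps to $K^2/2$ when $\Delta$ falls below $\sqrt{2\log K}$, and jumps to $K^2$ when $\Delta$ falls below $\sqrt{2\log\log K}$. For every fixed $\Delta$, it grows faster than $K^2$ but is $O(K^2\log\log K)$. Our upper bounds hold over an infinite horizon and are attained by a polynomial-time agent. Our lower bounds hold for all adaptive policies.

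## 1 Introduction

In a structured non-stationary bandit problem, an action may affect the rewards of later actions. When rewards are noisy, the agent is uncertain both about the rule that governs the environment and about which of its own actions triggered that rule.

Ramesh et al. (2020) introduced a simple problem of this kind to evaluate recurrent neural-linear posterior sampling. In their *circular Markov chain* problem, a single arm has a higher mean than the others. Whenever it is pulled, the next arm in a fixed cyclic order becomes the best arm. Their study of this problem is empirical and uses almost noiseless rewards.

Without noise, the agent can find each successor by trying the remaining arms, at an expected total cost of $K(K-1)/4$ suboptimal pulls. With noise, it cannot confirm a success by repeating the pull, because a success moves the best arm. What does noise cost in this problem?

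General methods give a coarse answer. Treating the history as a context, the reduction of Foster and Rakhlin (2020), stated for bounded rewards, gives regret $O(K\sqrt{T\log K})$ after $T$ steps by weighting all $K!$ orders. Work on deterministic decision processes (Arora et al., 2012), stateful policies (Feige et al., 2014), and latent bandits (Hong et al., 2020) addresses different models. We know of no previous analysis specific to this problem.

The closest combinatorial result is due to Hunter (2021): a fixed word of length $(1/2-\epsilon)K^2$ on $K$ letters contains only an exponentially small fraction of the permutations. It concerns agents that receive no feedback. We show that the same constant governs adaptive agents below the threshold $\sqrt{2\log K}$, which is familiar from sparse detection (Ingster, 1997; Donoho and Jin, 2004).

Our main finding is a second threshold, which has the following explanation. After one trip around the cycle, the agent would like to repeat only the pulls that looked successful. A single omitted pull leaves the best arm behind, and guarding against this throughout a trip takes about $\log K$ repetitions of each retained pull. The shortcut therefore pays only if the pulls can be thinned by a factor of $\log K$, which requires $\Delta^2/2>\log\log K$. We prove that no policy avoids this obstacle. An iterated logarithm also arises in the noiseless permutation game of Afshani et al. (2019), whose queries do not move a hidden state.

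Section 2 describes the problem and our agent. Section 3 states the results and proves them using lemmas from the appendices. Section 4 discusses what remains open.

## 2 Methodology

### 2.1 Preliminaries

An *order* is a permutation $\pi=(\pi_1,\dots,\pi_K)$ of $[K]=\{1,\dots,K\}$, extended by $\pi_{i+K}=\pi_i$. A pull of the best arm is a *hit*, and any other pull is a *miss*. After $i$ hits, the best arm is $\pi_{i+1}$. Hits $(j-1)K+1,\dots,jK$ form the $j$-th *lap*. After shifting and scaling, the reward at time $t$ is
$$R_t=\Delta\,\mathcal I\{\text{pull } t \text{ is a hit}\}+\eta_t,$$
where $\mathcal I$ is the indicator function and the $\eta_t$ are independent standard Gaussians. The agent knows $K$ and $\Delta$ and observes only rewards.

An oracle that sees the state never misses, so regret is $\Delta$ times the expected number of misses. We study
$$M(K,\Delta)=\inf_{\text{policies}}\ \max_\pi\ \mathbb E[\text{number of misses over an infinite horizon}].$$
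This quantity is non-increasing in $\Delta$, since an agent can add noise to its rewards.

A *word* is a finite sequence of arms. A *piece* is an increasing word, and a *sweep* is the piece $s=(1,\dots,K)$. A *cover* is a word that contains some rotation of $\pi$ as a subsequence. Playing a word that contains the next $k$ best arms as a subsequence produces at least $k$ hits.

### 2.2 Replay and pruning

This section presents the two operations used by our agent.

**Replay.** Given a word $w$, form $\bar w$ by deleting arm $1$ from $ww$ and appending one pull of arm $1$. If $w$ is a cover, the last pull of $\bar w$ is a hit whatever the initial state. Every further play of $\bar w$ then produces exactly $K$ hits, always at the same positions.

To *replay $w$ at level $\delta$*, play $\bar w$ once and then $\lceil 8\Delta^{-2}\log(1/\delta)\rceil$ more times. *Mark* each position whose average reward over the latter plays exceeds $\Delta/2$. For a cover, positions are misclassified independently, each with probability at most $\delta$.

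**Pruning.** To *prune* a marked word with parameter $\beta\in(0,1]$, cut it into blocks of $\lceil\beta^{-1}\log K\rceil$ pieces. Replace each block by $u(su)^r$, where $u$ is its marked subword and $r=\lceil C\log K\rceil$ for a large constant $C$. The inserted sweeps repair hits that were left unmarked.

### 2.3 The agent

The agent makes a sequence of attempts, each with four steps.

1. Relabel the arms uniformly at random and run an *opening*, which outputs a word.
2. Replay this word at level $(\log K)^{-4}$ and prune with $\beta=(\log K)^{-4}$.
3. Replay the result at level $K^{-3}$. Take the marked subword as a guess of the cyclic order.
4. Play the guess cyclically until the sum of $R_t-3\Delta/4$ over this step falls below $-\Delta K-2\Delta^{-1}\log K$.

An attempt also ends if the guess is not a permutation, or if a word exceeds the length bound given for it in Appendix A.

Fix $\gamma\in(0,1/2)$, and let $D_-=\lfloor K/2-2K^{2/3}\rfloor$ and $D_+=\lceil K/2+2K^{2/3}\rceil$. We use four openings.

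**Empty opening.** Play nothing and output $K$ sweeps, which always form a cover.

**One-lap opening.** Play $D_+$ sweeps. Mark the rewards above $\theta=\sqrt{(2+\gamma/2)\log\log K}$ and prune with $\beta=e^{-(\Delta-\theta)^2/2}$.

**Two-lap opening.** Play $2D_+$ sweeps, and let $R_{k,a}$ be the reward of arm $a$ in sweep $k$. Put $I_{k,a}=\mathcal I\{R_{k,a}>\Delta\}-\mathbb P(\eta_1>\Delta)$. Choose $\hat D\in[D_-,D_+]$ to maximize
$$C_d=\sum_{k\le D_-}\sum_a I_{k,a}I_{k+d,a}.$$
In the first $D_+$ sweeps, mark $(k,a)$ if $(R_{k,a}+R_{k+\hat D,a})/\sqrt2$ exceeds the same $\theta$. Prune these sweeps with $\beta=e^{-(\sqrt2\Delta-\theta)^2/2}$.

**Eliminating opening.** Play $\lceil K/2+K^{1-\gamma/16}\rceil$ pieces, marking the rewards above $\theta=\sqrt{(2+\gamma/2)\log K}$. Every $\lceil K^{\gamma/8}\rceil$-th piece is a sweep. Each remaining piece consists of the arms that have no mark so far. Prune with $\beta=e^{-(\Delta-\theta)^2/2}$.

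## 3 Theoretical analysis

Section 3.1 introduces the objects used in the lower bounds. Section 3.2 presents our theorems and their proof.

### 3.1 Preliminaries

Asymptotic notation refers to $K\to\infty$. For probability measures $P,Q$ and an event $E$, we use the standard inequality
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log 2.\tag{1}$$

For lower bounds, we draw $\pi$ uniformly and may assume that the policy is deterministic. Let $\tau_i$ be the time of hit $i$, with $\tau_0=0$. Let $\mathbb P_k$ be the law of the interaction when only the first $k$ hits receive the bonus $\Delta$. This modification does not change the law of $\tau_1,\dots,\tau_{k+1}$. Under $\mathbb P_0$, the actions are independent of $\pi$.

Except in Lemma 4, we fix a number $n$ of laps and force the policy to play sweeps after time $K^3$. Then $\tau_{nK}\le K^3+nK^2$. The original policy has at least $\min(\tau_{nK},K^3)-nK$ misses, so
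$$M(K,\Delta)\ge(1-o(1))\inf_{\text{policies}}\mathbb E\tau_{nK}-nK.\tag{2}$$
The density of $\mathbb P_k$ with respect to $\mathbb P_0$ is $\prod_{m\le k}\ell_{\tau_m}$, where $\ell_t=\ell(R_t)$ and $\ell(x)=e^{\Delta x-\Delta^2/2}$.

Let $f_a(t)$ be the first time after $t$ at which arm $a$ is pulled. For a given index $i$, write
$$U=\{\pi_{i+1},\dots,\pi_K\},\qquad \langle x\rangle=\frac1{|U|}\sum_{a\in U}x(a).$$

Our main lower bound concerns two regimes:

- **Regime A:** $n\ge2$ and $\Delta$ are fixed.
- **Regime B:** $n=2$ and $\Delta^2=(2-\gamma)\log\log K$.

In both, we fix a small $\epsilon>0$ and cut the order into segments of length $N=\lceil\exp((\log K)^{1-\gamma/4})\rceil=K^{o(1)}$.

**States.** A *state* is a tuple $\mathbf t=(t_1,\dots,t_j)$, with $j\le n$, whose entries are times or $\infty$ and whose finite entries are non-decreasing. Let $\mathbf t^-$ omit the last entry. Let $W_{\mathbf t}(a)$ be the product of $\ell_s$ over the *distinct* values $s=f_a(t_k)$ with $t_k$ finite. Let $q_{\mathbf t}$ be the distribution on $U$ proportional to $W_{\mathbf t}$. We have
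$$W_{\mathbf t}(a)-W_{\mathbf t^-}(a)=\chi_{\mathbf t}(a)\,W_{\mathbf t^-}(a)\,(\ell_{f_a(t_j)}-1),\tag{3}$$
where $\chi_{\mathbf t}(a)$ indicates that $t_j$ is finite and $f_a(t_j)$ exceeds the earlier values.

**Moves.** Put $\omega=\lceil K^{1-0.01/n}\rceil$. If $t$ is finite and $f_a(t)\le t+nNK$, let $F_a(t)$ be $f_a(t)$ rounded up to a multiple of $\omega$. Otherwise, let $F_a(t)=\infty$. We apply $F_a$ to states entrywise. For each state, all possible values of $F_a(\mathbf t)$ lie in a fixed set of size at most $K^{0.02}$.

**Probes.** Put $J=\lceil1/\epsilon\rceil$ and $\kappa=K/J$. A *probe* is a non-negative integer $y$ that moves to $y+g_y(a)$ on arm $a$, where
$$g_y(a)=\big\lfloor\min\{f_a(y\kappa)-y\kappa,\ K\}/\kappa\big\rfloor\in\{0,\dots,J\}.$$
Since $f_a$ is monotone, a probe gives a lower bound on time:
$$y\kappa\le t\quad\Longrightarrow\quad (y+g_y(a))\kappa\le F_a(t).\tag{4}$$

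On states with $j$ entries, let $Q_j$ be the Markov kernel $(\mathbf t,y)\mapsto(F_a(\mathbf t),y+g_y(a))$ with $a\sim q_{\mathbf t}$. Let $Q'_j$ be the same kernel with $a\sim q_{\mathbf t^-}$. Our arguments look only $O(N)$ moves ahead, so they examine only times below $H=K^4$. We leave this restriction implicit.

### 3.2 Regret in the circular Markov chain problem

**Theorem 1 (Every noise level).** *There are constants $c,C,K_0>0$ such that, for all $K\ge K_0$ and $\Delta>0$,*
$$cK^2\Big(1+\frac1{\Delta^2}\Big)\le M(K,\Delta)\le CK^2\Big(1+\frac{\log\log K}{\Delta^2}\Big).$$
*Moreover, $M(K,\Delta)/K^2\to\infty$ for every fixed $\Delta$.*

For $\Delta\le1$, the regret of our agent after $T$ steps is therefore $O(\min\{\Delta T,\ \Delta^{-1}K^2\log\log K\})=O(K\sqrt{T\log\log K})$.

**Theorem 2 (Sharp thresholds).** *Fix $\gamma\in(0,1/2)$ and let $\Delta$ depend on $K$. Then*
$$\frac{M(K,\Delta)}{K^2}\to\begin{cases}1/4&\text{if }\ \Delta^2\ge(2+\gamma)\log K,\\ 1/2&\text{if }\ (2+\gamma)\log\log K\le\Delta^2\le(2-\gamma)\log K,\\ 1&\text{if }\ (1+\gamma)\log\log K\le\Delta^2\le(2-\gamma)\log\log K.\end{cases}$$

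*Proof outline.* The upper bounds come from the four openings. For the main lower bound, we condition on all rewards and show that a typical segment of $\pi$ behaves like the chain $Q_n$. Each stretch of the action sequence can exploit the rewards from only a few places in a given lap. A barrier argument shows that such sparse help cannot sustain a shortcut. We apply this argument one lap at a time.

*Proof of Theorems 1 and 2.* Lemma 2 with the empty opening gives the upper bound in Theorem 1. Lemmas 2 and 3 and monotonicity in $\Delta$ give the upper bounds in Theorem 2. Lemmas 4 and 6, with (2) and monotonicity, give the displayed lower bound in Theorem 1 and the first two lower bounds in Theorem 2. It remains to prove that, in Regimes A and B,
$$\mathbb E\tau_{nK}\ge(n/2-o(1))K^2.\tag{5}$$

Work under $\mathbb P_{nK}$ and fix $i\le(1-\epsilon)K$. Fix rewards and a set $U$ for which the conclusions of Lemmas 7 and 9 hold. This excludes an event of probability $o(1)$. Let $V_m$ denote the probe after $m$ moves.

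Under $Q_0$, arms are uniform on $U$. By Lemma 7, each expected increment of the probe is at least $v_0=J(1/2-3\epsilon)$. Set $L_0=1$. We claim that, for $j\le n-1$ and suitable $L_j$, from every starting point,
$$\mathbb E_{Q_j}(V_{L_j}-V_0)\ge(v_0-j/n)L_j.\tag{6}$$

The probe has the same law under $Q'_j$ as under $Q_{j-1}$. Thus (6) for $j-1$ and Lemma 9 supply the hypotheses of Lemma 10 for $Q_j$ and $Q'_j$, with $\rho=1/(6n)$ and $L=L_{j-1}$.

In Regime A, all parameters of Lemma 10 are bounded. We take $L_1,\dots,L_{n-2}$ to be successively larger constants and $L_{n-1}=N$. In Regime B, there is one step, with $m=O(\log\log K)$ and $r=(\log K)^{1-\gamma/2+o(1)}$. Then $mr\log r=o(\log N)$, so we may take $L_1=N$. This proves (6).

Let $\tilde X_i$ be the truncated displacement defined in Lemma 8. By Lemma 9(a), replacing $Q_n$ by $Q'_n$ changes its expectation by $o(NK)$. For each initial entry $t_k$, start a probe at $\lfloor t_k/\kappa\rfloor$. Equations (4) and (6) give
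$$\mathbb E\tilde X_i\ge n(1/2-4\epsilon-o(1))NK.$$
Summing Lemma 8 over the segments yields $\mathbb E\tau_{nK}\ge n(1-\epsilon)(1/2-4\epsilon-o(1))K^2$. Letting $\epsilon\to0$ proves (5). ∎

## 4 Conclusion

The cost of noise in the circular Markov chain problem has two sharp thresholds. Below $\sqrt{2\log K}$, feedback does not shorten the first lap to leading order. Below $\sqrt{2\log\log K}$, it does not shorten the second. At a fixed noise level, it shortens none of the first $n$ laps, for any fixed $n$. These limits apply to every policy, including recurrent policies and exact posterior sampling.

For fixed $\Delta$, a gap remains between our superquadratic lower bound and the upper bound $O(K^2\log\log K)$. We conjecture that $M(K,\Delta)\sim\Delta^{-2}K^2\log\log K$. Our induction cannot establish this, because each application of Lemma 10 exponentiates the length scale. Adapting the agent to unknown reward means is also left open.

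## References

Afshani, P., Agrawal, M., Doerr, B., Doerr, C., Larsen, K. G., and Mehlhorn, K. (2019). The query complexity of a permutation-based variant of Mastermind. *Discrete Applied Mathematics*. arXiv:1812.08480.

Arora, R., Dekel, O., and Tewari, A. (2012). Deterministic MDPs with adversarial rewards and bandit feedback. arXiv:1210.4843.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32.

Feige, U., Koren, T., and Tennenholtz, M. (2014). Chasing ghosts: Competing with stateful policies. arXiv:1407.7635.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Hong, J., et al. (2020). Non-stationary latent bandits. arXiv:2012.00386.

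Hunter, Z. (2021). An asymptotically tight lower bound for superpatterns with small alphabets. arXiv:2108.05474.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6.

Ramesh, A., Rauber, P., Conserva, M., and Schmidhuber, J. (2020). Recurrent neural-linear posterior sampling for non-stationary contextual bandits. arXiv:2007.04750.

## Appendix A: Upper bounds

After relabeling, the order that starts at the current best arm is uniform. Under repeated sweeps, hit $i$ occurs in sweep
$$d_i=1+\#\{k<i:\pi_{k+1}<\pi_k\}.$$
We have $d_{i+K}=d_i+D$, where $D$ is the number of cyclic descents.

Comparisons between disjoint pairs of entries are independent fair coins. Hoeffding's inequality and a union bound therefore show that, with probability $1-o(1)$:

- $|d_i-i/2|\le K^{2/3}$ for all $i\le K+1$;
- any $L$ cyclically consecutive entries, with $C_0\log K\le L\le K$, contain at least $L/8$ descents, where $C_0$ is a constant.

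We condition on such an order throughout this appendix.

**Lemma 1 (Pruning).** *Suppose that a word has $P$ pieces and $m$ marks. Its pruned word has $O(P\log K)$ pieces and length*
$$O(m\log K+\beta KP+K\log K).$$
*Suppose also that, with probability $1-o(1)$, the word contains $K$ consecutive hits, and that these hits are left unmarked independently with probability at most $\beta$. Then the pruned word is a cover with probability $1-o(1)$.*

*Proof.* Let $h=\lceil\beta^{-1}\log K\rceil$. The pruned word has length $(r+1)m+rK\lceil P/h\rceil$ and at most $(2r+1)P$ pieces.

The hits in a block have fewer than $h$ descents, so a block contains $O(h)$ of the $K$ hits. Among any given $O(h)$ consecutive hits, the expected number left unmarked is $O(\log K)$. By Chernoff's inequality and a union bound over starting points, with probability $1-o(1)$ no block has more than $r$ unmarked hits. Each run of marked hits then embeds in a copy of $u$, and each unmarked hit embeds in a sweep. ∎

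**Lemma 2 (Cost of the agent).** *Suppose that an opening has expected duration $T_0$. Suppose that, with probability $1-o(1)$, it outputs a cover with $O(K\log K)$ pieces and length at most $\Lambda\le K^2$. Then*
$$M(K,\Delta)\le(1+o(1))T_0+O\Big(\Lambda\Big(1+\frac{\log\log K}{\Delta^2}\Big)+\frac{K^2(1+\Delta^{-2})}{\log K}\Big).$$

*Proof.* Step 2 takes $O(\Lambda(1+\Delta^{-2}\log\log K))$ pulls. By Markov's inequality, it produces at most $K^2/\log^3K$ marks with probability $1-o(1)$. Lemma 1 then gives a cover of length $O(K^2/\log^2K)$. Step 3 takes $O(K^2(1+\Delta^{-2})/\log K)$ pulls and classifies every position correctly with probability $1-o(1)$.

If the guess is correct, Step 4 has fewer than $K$ misses. It can end only if $\sum(\eta_t+\Delta/4)$ falls below $-2\Delta^{-1}\log K$. The maximal inequality for the martingale $\exp(-\frac\Delta2\sum(\eta_t+\Delta/4))$ bounds the probability of this event by $1/K$.

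If the guess is wrong, the time between successive hits of the same arm is a multiple of $K$ other than $K$. Hence $t$ pulls produce at most $t/2+K$ hits. For $t\ge16(K+\Delta^{-2}\log K)$, Step 4 survives $t$ pulls with probability at most $e^{-\Delta^2t/128}$. Its expected duration is $O(K+\Delta^{-2}\log K)$.

Whatever the past, an attempt is the last one with probability $1-o(1)$. Summing over attempts proves the claim. ∎

**Lemma 3 (Openings).** *The hypothesis of Lemma 2 holds with $\Lambda=K^2(\log K)^{-c}$, for some $c=c(\gamma)>0$, in each of the following cases.*

| Opening | $\Delta^2$ | Bound on $T_0/K^2$ |
|---|---|---|
| One-lap | $(2+\gamma)\log\log K$ | $1/2+o(1)$ |
| Two-lap | $(1+\gamma)\log\log K$ | $1+o(1)$ |
| Eliminating | $(2+\gamma)\log K$ | $1/4+o(1)$ |

*Proof.* Each opening produces $O(K)$ hits.

*One-lap.* The sweeps contain the first lap. A miss is marked with probability at most $(\log K)^{-1-\gamma/4}$. Thus $m\le K^2(\log K)^{-1-\gamma/8}$ with probability $1-o(1)$. Since $\beta$ is a negative power of $\log K$, Lemma 1 gives the claim.

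*Two-lap.* Let $p=\mathbb P(\eta_1>\Delta)$, so that $p^{-2}\ge(\log K)^{1+\gamma}$. For each $d$, the terms of $C_d$ are independent and bounded by $1$, with total variance $O(K^2p^2+K)$. A term has nonzero mean only if both pulls are hits, which forces $d=D$. Also, $\mathbb EC_D=(1/4-o(1))K$. Bernstein's inequality gives
$$\mathbb P(|C_d-\mathbb EC_d|>K/10)\le2\exp(-c'\min\{p^{-2},K\})=o(1/K).$$
Therefore $\hat D=D$ with probability $1-o(1)$. The marking that uses the true $D$ has signal-to-noise ratio $\sqrt2\Delta$, and the one-lap argument applies to it.

*Eliminating.* The number $X$ of marked misses has mean at most $K^{1-\gamma/4}$. In the first lap, the best arm is absent from a piece only if it has a marked miss. This delays its hit by at most $\lceil K^{\gamma/8}\rceil$ pieces. By induction, hit $i\le K$ occurs by piece $d_i+\lceil K^{\gamma/8}\rceil X$. With probability $1-o(1)$, this is at most $i/2+K^{1-\gamma/16}$ for every $i\le K$.

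Here $\beta$ is a negative power of $K$, so only $o(K)$ hits are unmarked with probability $1-o(1)$. Apart from $o(K)$ sweeps, piece $k$ then has at most $(K-2k)_++o(K)$ pulls. The total is at most $K^2/4+o(K^2)$, and the duration never exceeds $K^2$. Lemma 1 applies with $m=O(K)$. ∎

## Appendix B: Lower bounds

**Lemma 4 (Weak signals).** *For large $K$ and $\Delta\le1/2$, we have $M(K,\Delta)\ge cK^2/\Delta^2$.*

*Proof.* Let $n=2\lfloor1/(2\Delta^2)\rfloor$, $b=\lfloor K^2/e^4\rfloor$, and $E=\{\tau_{nK}\le nb/2\}$. Cut the first $nb/2$ steps into windows of length $b$. On $E$, at least $n/2$ laps lie inside single windows.

Under $\mathbb P_0$, a window contains $\pi$ with probability at most $\binom bK/K!\le e^{-2K}$, and it contains at most $K$ laps. Markov's inequality gives $\mathbb P_0(E)\le Ke^{-2K}$. Since $\mathrm{KL}(\mathbb P_{nK}\|\mathbb P_0)\le nK\Delta^2/2\le K/2$, inequality (1) gives $\mathbb P_{nK}(E)\le1/2$. Outside $E$, there are at least $n(b/2-K)$ misses. ∎

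The next lemma uses the truncated second moment method. It handles adaptivity by bounding the overlap between two orders independently of the policy.

**Lemma 5 (Transfer from pure noise).** *Let $k\le nK$, $\lambda\ge1$, and $b\ge0$. For any event $E$ determined by $U$ and the rewards,*
$$\mathbb P_k(E)\le\mathbb P_k\Big(\sum_{m\le k}\log_+\frac{\ell_{\tau_m}}\lambda>b\Big)+\Big(\mathbb P_0(E)\,e^{\,b+3\sqrt{\lambda^{n^2}K}}\Big)^{1/2}.$$

*Proof.* Let $\mathcal H_\pi$ be the set of the first $k$ hit times, and let $L_\pi=\prod_{t\in\mathcal H_\pi}\ell_t$. Let $G_\pi$ be the event that the displayed sum is at most $b$. By the Cauchy–Schwarz inequality,
$$\mathbb P_k(E\cap G_\pi)^2\le\mathbb P_0(E)\,\mathbb E_0[L_\pi\mathcal I\{G_\pi\}L_{\pi'}],$$
where $\pi'$ is a conditionally independent order with the same set $U$.

The hit times shared by a lap of $\pi$ and a lap of $\pi'$ spell a common subsequence. Thus $|\mathcal H_\pi\cap\mathcal H_{\pi'}|\le n^2S$, where $S$ is the length of a longest common subsequence of the two permutations. On $G_\pi$,
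$$L_\pi L_{\pi'}\le e^b\lambda^{n^2S}\prod_{t\in\mathcal H_\pi\cup\mathcal H_{\pi'}}\ell_t.$$
Given both orders, membership of $t$ in the union is determined by earlier rewards. The last product therefore has mean $1$ under $\mathbb P_0$.

For two independent orders of $m$ letters and $x\ge1$, a union bound gives
$$\mathbb Ex^S\le\sum_l\binom ml\frac{x^l}{l!}\le e^{2\sqrt{mx}}.$$
In our case, $S$ is the sum of two independent such lengths, with $m=i$ and $m=K-i$. Since $2\sqrt i+2\sqrt{K-i}\le3\sqrt K$, the claim follows. ∎

Let $E_i$ be the event that $\langle\min\{f_a(t)-t,K\}\rangle<(1/2-\epsilon)K$ for some integer $t<H$. The times $f_a(t)$ are distinct, so the corresponding average over all arms is at least $K/2$. Under $\mathbb P_0$, the set $U$ is independent of the actions. The inequality of Hoeffding (1963) for sampling without replacement gives
$$\mathbb P_0(E_i)\le He^{-2\epsilon^3K}\qquad\text{for } i\le(1-\epsilon)K.\tag{7}$$
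A similar observation underlies the second proof in Hunter (2021).

**Lemma 6 (The first lap).** *We always have $\mathbb E\tau_K\ge K^2/4$. If $\Delta^2=(2-\gamma)\log K$, then $\mathbb E\tau_K\ge(1/2-o(1))K^2$.*

*Proof.* Under $\mathbb P_i$, given the rewards and $\pi_1,\dots,\pi_i$, the arm $\pi_{i+1}$ is uniform on $U$. Therefore
$$\mathbb E(\tau_{i+1}-\tau_i)=\mathbb E_i\langle f_a(\tau_i)-\tau_i\rangle\ge(K-i+1)/2,$$
which proves the first claim.

For the second, apply Lemma 5 with $n=1$, $k=i$, and $\lambda=K^{1-\gamma/4}$. At a hit, $\log\ell_t$ has law $\mathcal N(\Delta^2/2,\Delta^2)$, and $\log\lambda-\Delta^2/2=(\gamma/4)\log K$. Thus $\mathbb E\log_+(\ell_t/\lambda)=O(K^{-c})$ for some $c>0$. Taking $b=K^{1-c/2}$ and using (7) gives $\mathbb P_i(E_i)=o(1)$ uniformly over $i\le(1-\epsilon)K$. Sum over these indices and let $\epsilon\to0$. ∎

Lemmas 7–9 concern Regimes A and B. For a constant $x>0$, let $\ell^\flat(z)=\ell(z)\mathcal I\{z\le\Delta+x\}$. Bars denote standard Gaussian means. Let $\mathcal B$ be the event that $|R_t|\le(\log K)^{2/3}$ for all $t<H$. On $\mathcal B$, every $\ell_t$ and $W_{\mathbf t}(a)$ lies between $K^{-o(1)}$ and $K^{o(1)}$.

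Call an average $\langle c(a)(\varphi(R_{f_a(t)})-\bar\varphi)\rangle$ *admissible* if:

- $\varphi$ is one of $\ell$, $\ell^2$, $\log\ell$, $\ell^\flat$, and $(\ell^\flat)^2$;
- $c(a)$ is determined by $U$ and the rewards before time $f_a(t)$;
- $|c(a)|\le K^{0.01}$ on $\mathcal B$.

**Lemma 7 (Averaging).** *Suppose that $|U|\ge K^{0.9}$, and fix a family of $K^{O(1)}$ admissible averages. With $\mathbb P_{nK}$-probability $1-O(K^{-10})$, the event $\mathcal B$ holds and every average in the family has absolute value at most $K^{-0.1}$. If $i\le(1-\epsilon)K$, then with the same probability $\langle g_y\rangle\ge J(1/2-3\epsilon)$ for every $y$.*

*Proof.* Gaussian tails give $\mathbb P_{nK}(\mathcal B^c)=O(K^{-10})$. Clip $c$ and $\varphi$ at $\pm K^{0.01}$. This leaves their values unchanged on $\mathcal B$ and changes $\bar\varphi$ by $O(K^{-10})$.

Under $\mathbb P_0$ and given $U$, order the clipped terms by the times $f_a(t)$. They form $|U|$ martingale differences bounded by $2K^{0.02}$. By Azuma's inequality and a union bound, some clipped average exceeds $K^{-0.1}/2$ in absolute value with probability at most $\exp(-K^{0.6})$.

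Apply Lemma 5 with $\lambda=K^{0.01/n^2}$ and $b=0$. Its first term is at most $\mathbb P_{nK}(\mathcal B^c)$, and its exponential factor is $\exp(3K^{0.505})$. The same application to (7) excludes $E_i$, which gives the bound on $\langle g_y\rangle$. ∎

All admissible averages used below are indexed by boundedly many states, so they form a family of size $K^{O(1)}$. In particular, induction on the number $j$ of entries, using (3) and its analogues for $W^2$ and $\log W$, gives
$$\langle W_{\mathbf t}\rangle=1+O(K^{-0.1}),\qquad\langle W_{\mathbf t}^2\rangle\le2e^{j\Delta^2},\qquad\langle-\log W_{\mathbf t}\rangle\le j\Delta^2/2+1.\tag{8}$$

Let $\boldsymbol\tau_i=(\tau_i,\tau_{K+i},\dots,\tau_{(n-1)K+i})$. The time spent on the segment after index $i$ during the first $n$ laps is
$$X_i=\sum_{k=0}^{n-1}(\tau_{kK+i+N}-\tau_{kK+i}).$$

**Lemma 8 (The posterior is locally Markov).** *Start $Q_n$ from $\boldsymbol\tau_i$, rounded up to multiples of $\omega$, and make $N$ moves. Let $\tilde X_i$ be the sum of the displacements of the $n$ entries, each truncated at $NK$. For all but an $o(1)$ fraction of the multiples $i\le(1-\epsilon)K$ of $N$,*
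$$\mathbb EX_i\ge\mathbb E\tilde X_i-o(NK).$$

*Proof.* Let $R$ denote all rewards before time $H$. Let $p_i$ be the law of $\pi_{i+1}$ given $(R,\boldsymbol\tau_0,\pi_1,\dots,\pi_i)$. Put $q_i=q_{\boldsymbol\tau_i}$ and $z_i=\langle W_{\boldsymbol\tau_i}\rangle$, using the set $U$ for index $i$. With $L_\pi=\prod_{m\le nK}\ell_{\tau_m}$ and $Z=\frac1{K!}\sum_{\pi'}L_{\pi'}$, we have
$$\prod_{i<K}z_iq_i(\pi_{i+1})=\frac{L_\pi}{K!},\qquad\prod_{i<K}p_i(\pi_{i+1})=\frac{L_\pi}{K!\,Z\,\mathbb P_{nK}(\boldsymbol\tau_0\mid R)}.$$
The quantity $\mathbb E\log Z$ is a relative entropy, so it is non-negative. The entropy of $\boldsymbol\tau_0$ is at most $n\log H$. Consequently,
$$\sum_{i<K}\mathbb E\,\mathrm{KL}(p_i\|q_i)\le\sum_{i<K}\mathbb E\log z_i+n\log H=O(K^{0.9}\log K).$$
For the last step, use (8) when $K-i\ge K^{0.9}$. For the other indices and the exceptional events, use $\log z_i\le n\Delta\max_t|R_t|$, whose right side has second moment $O(\log^2K)$.

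The average divergence per segment is $O(NK^{-0.1}\log K)=o(1)$. By Pinsker's inequality, for all but an $o(1)$ fraction of segments, the arms can be coupled with probability $1-o(1)$ to successive draws from $q_i,\dots,q_{i+N-1}$.

Now couple these draws to $Q_n$. Suppose that the state of $Q_n$ is the rounding of the exact state. The two weights and the next pull times agree for all arms except the at most $N$ already drawn and the at most $n\omega$ pulled between an exact time and its rounding. On $\mathcal B$, each arm has probability at most $K^{-1+o(1)}$. The coupling therefore fails with probability at most $N(N+n\omega)K^{-1+o(1)}=o(1)$.

Stop the coupling if an entry becomes $\infty$. In that case, $X_i\ge nNK\ge\tilde X_i$. Otherwise, $X_i\ge\tilde X_i-n\omega$. Taking expectations proves the claim. ∎

**Lemma 9 (One lap has sparse influence).** *Fix $\delta\in(0,1)$. On the event of Lemma 7, the following hold for $1\le j\le n$.*

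*(a) The laws of the next state under $Q_j$ and $Q'_j$, ignoring the probe, differ by at most $K^{-0.07}$ in total variation.*

*(b) $\mathrm{KL}(Q'_j(\mathbf t,y)\|Q_j(\mathbf t,y))\le\Delta^2+1$.*

*(c) Let $j<n$ and fix $y$. From any starting state, the expected number of moves of $Q_j$ made from states $\mathbf t$ with $\|Q_j(\mathbf t,y)-Q'_j(\mathbf t,y)\|_{\mathrm{TV}}>\delta$ is at most $r$. Here $r=O(1)$ in Regime A and $r=(\log K)^{1-\gamma/2+o(1)}$ in Regime B.*

*Proof.* (a) By (3), the average $\langle(W_{\mathbf t}-W_{\mathbf t^-})\mathcal I\{F_a(\mathbf t)=\mathbf s\}\rangle$ is admissible for each $\mathbf s$. Sum over the at most $K^{0.02}$ values of $\mathbf s$ and normalize using (8).

(b) By data processing, the divergence is at most
$$\mathrm{KL}(q_{\mathbf t^-}\|q_{\mathbf t})=\frac{\langle-\chi_{\mathbf t}W_{\mathbf t^-}\log\ell_{f_a(t_j)}\rangle}{\langle W_{\mathbf t^-}\rangle}+o(1)\le\frac{\Delta^2}2+o(1).$$

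(c) Call the states in the statement *influential*. Their last entries are finite. In Regime B, we have $j=1$ and $W_{\mathbf t^-}=1$. Thus, in both regimes, (8) bounds $\langle W_{\mathbf t^-}^2\rangle$ and $\langle-\log W_{\mathbf t^-}\rangle$ by a constant $B\ge1$.

Choose the constant $x$ so that $\mathbb P(\eta_1>x)\le\delta/8$. Then $\ell-\ell^\flat$ has mean at most $\delta/8$, and $(\ell^\flat)^2$ has mean at most $\Gamma=e^{\Delta^2/2+x\Delta}$. Put $\zeta=\delta^2/(64B)$. Let $e(t)$ be the first time by which all but at most $\zeta|U|$ arms of $U$ have been pulled after $t$. Define
$$u_{\mathbf t}(a)=\chi_{\mathbf t}(a)W_{\mathbf t^-}(a)\big(\ell^\flat(R_{f_a(t_j)})-\overline{\ell^\flat}\big)\,\mathcal I\{f_a(t_j)\le e(t_j)\}.$$
The last indicator is determined before the reward at time $f_a(t_j)$ is seen. Lemma 7 and the Cauchy–Schwarz inequality give $\langle u_{\mathbf t}^2\rangle\le2B\Gamma$ and
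$$\langle|W_{\mathbf t}-W_{\mathbf t^-}-u_{\mathbf t}|\rangle\le2(\delta/8)+2\sqrt{B\zeta}+o(1)=\delta/2+o(1).$$
Hence every influential state satisfies
$$\sum_{c=0}^J\sum_{\mathbf s}\big|\langle u_{\mathbf t}\,\mathcal I\{F_a(\mathbf t)=\mathbf s,\ g_y(a)=c\}\rangle\big|\ge\delta.$$
We can therefore choose a *type* $c$ and multiply $u_{\mathbf t}(a)$ by a sign depending only on $F_a(\mathbf t)$, obtaining $\tilde u_{\mathbf t}$ with
$$\langle\tilde u_{\mathbf t}\,\mathcal I\{g_y=c\}\rangle\ge\delta',\qquad\delta'=\delta/(J+1).$$

Call $\mathbf t$ and $\mathbf t'$ *separated* if $t'_j\ge e(t_j)$. In that case, $u_{\mathbf t}$ is determined by time $t'_j$. The average
$$\langle u_{\mathbf t}u_{\mathbf t'}\,\mathcal I\{F_a(\mathbf t)=\mathbf s,\ F_a(\mathbf t')=\mathbf s',\ t'_j\ge e(t_j)\}\rangle$$
is thus admissible. Summing over $\mathbf s$ and $\mathbf s'$ gives $|\langle\tilde u_{\mathbf t}\tilde u_{\mathbf t'}\rangle|\le K^{-0.06}$ for separated states, whatever the signs. For $k$ pairwise separated influential states of one type,
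$$k^2\delta'^2\le\Big\langle\Big(\sum\tilde u_{\mathbf t}\Big)^2\Big\rangle\le2kB\Gamma+k^2K^{-0.06},$$
so $k=O(\Gamma)$. Selecting such states greedily by their last entries shows that the last entries of all influential states lie in $O(\Gamma)$ intervals $[s,e(s))$.

More than $\zeta|U|$ arms have $f_a(s)\ge e(s)$, and each of them moves a last entry out of $[s,e(s))$. The divergence from the uniform distribution to $q_{\mathbf t^-}$ is at most $B+o(1)$. By (1), these arms have $q_{\mathbf t^-}$-probability bounded below by a positive constant. By (a), the same holds for the exit probability under $Q_j$. Entries never decrease, so each interval accounts for $O(1)$ moves in expectation. Thus $r=O(\Gamma)$, as required. ∎

**Lemma 10 (Sparse influence cannot sustain a shortcut).** *Let $Q$ and $Q'$ be Markov kernels for a pair $(S_i,V_i)$, where $V_i$ is an integer with increments in $\{0,\dots,J\}$. Under each kernel, let the law of $S_{i+1}$ depend only on $S_i$. Fix an integer $L\ge1$ and numbers $\rho\in(0,1)$, $v\le J$, $m\ge1$, and $r\ge2$. Suppose that, from every starting point:*

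*(a) the two laws of $S_1$ differ by at most $N^{-4}$ in total variation;*

*(b) $\mathrm{KL}(Q'(s,y)\|Q(s,y))\le m$;*

*(c) for each $y$, $\ \mathbb E_Q\#\{i<N:\|Q(S_i,y)-Q'(S_i,y)\|_{\mathrm{TV}}>\rho/(JL)\}\le r$;*

*(d) $\mathbb E_{Q'}(V_L-V_0)\ge vL$.*

*Here $N$ is any integer with $\log N\ge Cmr\log r$, for a sufficiently large $C=C(J,L,\rho)$. Then $\mathbb E_Q(V_N-V_0)\ge(v-6\rho)N$.*

*Proof.* We may assume that $v>6\rho$. Constants depend only on $J$, $L$, and $\rho$.

*Bad pairs are rare.* Call $(s,y)$ *bad* if, starting there, $\mathbb E_Q(V_L-V_0)<(v-2\rho)L$. Couple the kernels step by step. By (d), a $Q$-chain started at a bad pair meets a pair counted in (c) within $L$ steps with probability at least $\rho/J$. During these steps, $V$ stays in $[y,y+JL]$. With $N'=\lfloor N/L\rfloor$, the Markov property of $S$ and (c) give, for each $y$,
$$\mathbb E_Q\#\{b<N':(S_{bL},y)\text{ is bad}\}\le r',\qquad r'=(J/\rho)(JL+1)r.\tag{9}$$

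Put $Z(b,y)=y-V_0-(v-3\rho)Lb$ and $Z_b=Z(b,V_{bL})$. The increments of $Z_b$ are at most $JL$ in absolute value. Their conditional mean is at least $\rho L$ under $Q'$, and also under $Q$ from a pair that is not bad. In both cases, with $\theta=\rho/(J^2L)$,
$$\mathbb E\big[e^{-\theta(Z_{b+1}-Z_b)}\,\big|\,\text{past}\big]\le1-\theta\rho L+\theta^2J^2L^2=1.\tag{10}$$

*Most levels are light.* Let $h\ge1/\theta$, to be chosen below. Consider the levels $z=2h,4h,\dots,2hI$, where $I=\lfloor\rho N/(2h)\rfloor$. Level $z$ is *reached* at the first $b\le N'$ with $Z_b\le-z$. It is *passed* if $Z_b<-z-h$ for some $b\le N'$. Define
$$G_z=\sum_{b<N'}\ \sum_{y=V_0}^{V_0+JN}\mathcal I\{(S_{bL},y)\text{ is bad}\}\,\psi(Z(b,y)+z),$$
where $\psi(x)$ is $0$ for $x<-h$, $1$ for $-h\le x\le0$, and $e^{-\theta x}$ for $x>0$. This quantity depends only on the path of $S$. Since $\sum_z\psi(x+z)\le3$ for every $x$, inequality (9) gives
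$$\sum_z\mathbb E_QG_z\le3(JN+1)r'.$$

Let $G_z^+$ be the part of $G_z$ from the time that $z$ is reached onward. Call a reached level *light* if the conditional expectation of $G_z^+$ at that time is at most $k=C_2hr$, and *heavy* otherwise. For a large constant $C_2$, Markov's inequality bounds the probability of having more than $I/2$ heavy levels by $\rho/(2J)$.

*A light level may never be passed.* From the time a light level $z$ is reached, define a modified law $\tilde Q$. It uses $Q'$ for a block of $L$ steps if the current pair is bad and $-z-h\le Z_b\le-z$. Otherwise, it uses $Q$.

By (a), this changes the law of the path of $S$ by at most $N^{-3}$. Since $G_z\le N(JN+1)$, we have $\mathbb E_{\tilde Q}G_z^+\le k+1$. The number of modified blocks is at most $G_z^+$, so (b) gives
$$\mathrm{KL}(\tilde Q\|Q)\le Lm(k+1).$$

Consider the process $e^{-\theta(Z_b+z)}$ under $\tilde Q$, stopped when $z$ is passed. It starts at a value of at most $e$. By (10), its conditional mean can increase only at a bad pair with $Z_b>-z$, and then by at most $2\psi(Z_b+z)$. Therefore
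$$\tilde Q(z\text{ is passed})\le e^{-\theta h}(e+2k+2)\le1/2,$$
on choosing $h=C_1\log r$ with $C_1$ large. By (1), the conditional $Q$-probability that a light level is never passed is at least
$$p=\tfrac14e^{-2Lm(k+1)}=e^{-O(mr\log r)}.$$

*Some level is not passed.* Each level is passed no later than the next one is reached. By successive conditioning, the probability of passing at least $I/2$ light levels is at most $(1-p)^{I/2}$. This is at most $\rho/(2J)$ when $C$ is large.

With probability at least $1-\rho/J$, some level is therefore not passed. On this event, $Z_{N'}\ge-\rho N-h$, and so $V_N-V_0\ge(v-5\rho)N$. Since $V_N\ge V_0$ always and $v\le J$, taking expectations completes the proof. ∎
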